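# Linearly Convergent Distributed Optimization with Quantized Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $n$ convex Lipschitz functions of $m$ variables, each known to one agent of a time-varying directed network, when the agents can store and exchange only quantized vectors. Subgradient methods fit in such storage, but need a number of communication steps polynomial in $1/\epsilon$ to reach accuracy $\epsilon$. Cutting-plane methods converge linearly, but store an $m\times m$ matrix. We give a method with the advantages of both. On a given network, it uses $O(m\log(m/\epsilon))$ bits per agent, including all workspace, and $O(m^{3/2}\log(m/\epsilon))$ communication steps. Its dependence on the network is polynomial, and it needs neither smoothness nor strong convexity. The local computations can be done in time polynomial in $n$, $m$ and $1/\epsilon$. For small $\epsilon$ the storage is optimal up to a constant factor, even if only the optimal value is wanted.

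## I. Introduction

An agent in a network often has little memory and a slow link to its neighbors, while computing with its own data is comparatively cheap. It is then natural to ask whether a shortage of memory forces the agents to communicate much more.

We study this question for the problem
$$
\text{minimize } f(x)=\sum_{i=1}^n f_i(x)\quad\text{over } x\in\mathbb R^m, \tag{1}
$$
where the convex function $f_i$ is private to agent $i$. Building on [2], [3], Nedić, Olshevsky, Ozdaglar and Tsitsiklis [1] proposed a subgradient method for (1) in which each agent stores and transmits a quantized estimate. For accuracy $\epsilon$, its storage is of order $m\log(1/\epsilon)$ bits, and its convergence time is polynomial in $n$ and $1/\epsilon$.

In this paper we show that the same order of storage permits a convergence time *logarithmic* in $1/\epsilon$. Under the network assumptions of [1], with connectivity period $B$ and smallest positive weight $\eta$, our method uses
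$$
O\Big(m\log\frac{nmB}{\eta\epsilon}\Big)\text{ bits per agent}
\quad\text{and}\quad
O\Big(\frac{n^{5/2}m^{3/2}B}{\eta}\,\log\frac{nB}{\eta}\,\log\frac{nm}{\epsilon}\Big)\text{ steps}.
$$
The agents follow a Newton path for a smoothed problem without ever storing the Newton matrix. Each agent can recompute any entry of its share of that matrix from the current estimate. The Newton equation is then solved digit by digit, using exact integer sums extracted from quantized averaging. The price is more local computation between communication steps.

To our knowledge, no earlier method for general convex functions combines storage linear in $m$ with communication polynomial in $m$ and $\log(1/\epsilon)$. First-order methods need order $1/\epsilon$ steps for nonsmooth problems [4], [5]. This is optimal for natural classes of methods when the dimension may grow with $1/\epsilon$ [4]–[6]. Gradient tracking converges linearly, but under smoothness and strong convexity, and at a rate that depends on the condition number [7]. Distributed cutting-plane and interior-point methods converge linearly in general, but keep order $m^2$ numbers or more [8], [9].

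Our work is also related to the tradeoff between memory and oracle queries for a single processor [10]–[12]. With linear memory, recursive cutting planes need a number of queries exponential in $m$ [13]. For feasibility problems, linear memory provably forces a number of queries polynomial in $1/\epsilon$, over a wide range of $\epsilon$ [14]. We find no such obstruction for communication in problem (1).

We use several earlier ideas. Our smoothing and its analysis adapt the entropic barrier of Bubeck and Eldan [15] and classical path following [16]. Computing Newton steps through distributed matrix–vector products appears in [17]. Liu, Nguyen and Yang [18] solve linear equations in linear space with about $m^2$ such products, by clearing denominators in Dixon's $p$-adic lifting [19], and they apply this to linear programming. Kelner [20] observed that $O(m)$ products suffice after the matrix is perturbed to be the identity modulo the base. His algorithm uses quadratic space. Lemma 5 below combines these two ideas.

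The paper has two main parts. Section II presents the assumptions and analyzes the method without storage constraints. Section III gives the quantized implementation, the main theorem, and a lower bound on storage. Section IV concludes.

**Notation and Basic Notions.** A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. For positive definite $H$, we write $\|v\|_H=(v'Hv)^{1/2}$. The standard deviation of $V$ is $\mathrm{sd}(V)$. We take $n\ge2$, let $\epsilon\le1/2$ be a power of two, and set
$$
X=[-1,1]^m,\qquad N=nm/\epsilon,\qquad b=\lceil\log_2N\rceil .
$$
We write $\mathrm{poly}(N)$ for $N^C$, where $C$ is an absolute constant that may vary between occurrences.

We use two facts about log-concave densities. If a scalar $Z$ is log-concave with mean zero, then [21, Theorem 5.22] gives
$$
(\mathbf E Z^4)^{1/2}\le\kappa\,\mathbf EZ^2,\qquad\kappa=64. \tag{2}
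$$
If $Y\in\mathbb R^m$ has a log-concave density $q$, then [22]
$$
\mathrm{Var}(\ln q(Y))\le m. \tag{3}
$$

## II. Distributed Smoothed Newton Method

At time $k$, agent $i$ gives weight $a_{ij}(k)\ge0$ to the message of agent $j$, and $(j,i)$ is an edge if this weight is positive. Our first two assumptions are those of [1].

**Assumption 1.** Every matrix $A(k)=[a_{ij}(k)]$ is doubly stochastic. Its diagonal entries are positive, and its positive entries are at least $\eta>0$.

**Assumption 2.** For every $k\ge0$, the edges present at times $kB,\dots,(k+1)B-1$ together form a strongly connected graph.

**Assumption 3.** Each $f_i$ is convex with subgradients of norm at most 1, and $f$ attains its minimum $f^*$ at some $x^*\in X$.

We call $x$ *$\epsilon$-optimal* if $f(x)\le f^*+n\epsilon$. Other known bounds on the subgradients and on $\|x^*\|_\infty$ are handled by rescaling. Subtracting constants, we may take $f_i(0)=0$. The agents know $n,m,B,\eta$ and $\epsilon$, and they need no identifiers.

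For a slope $g\in X$, define
$$
\varphi_i(g)=\max_{y\in X}\{g'y-f_i(y)\},\qquad \ell_i(g;x)=g'x-\varphi_i(g).
$$
The function $\varphi_i$ is convex, is 1-Lipschitz in each coordinate, and takes values in $[0,2m]$. We have $\ell_i(g;y)\le f_i(y)$ for $y\in X$. By the minimax theorem, for all $x\in\mathbb R^m$,
$$
\max_{g\in X}\ell_i(g;x)=\min_{y\in X}\{f_i(y)+\|x-y\|_1\}\ge f_i(x). \tag{4}
$$

Given $x$ and $t\ge0$, let $g_1,\dots,g_n$ be independent random vectors in $X$ with densities proportional to $\exp(t\ell_i(g;x))$. These densities are log-concave. Let $d_i$ and $H_i$ be the mean and covariance of $g_i$. The vector $d_i$ acts as a smoothed subgradient. Both $d_i$ and $H_i$ depend only on $f_i$, $x$ and $t$, and their entries lie in $[-1,1]$. Put
$$
G=\sum_i g_i,\qquad d=\sum_id_i,\qquad H=\sum_iH_i,\qquad \lambda(x,t)=\|d\|_{H^{-1}} .
$$

The agents hold a common estimate $x$. An *update* with parameter $t$ and tolerance $\delta$ replaces it by
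$$
x^+=x+v/t,\qquad\text{for any $v$ with }\ \|d+Hv\|_{H^{-1}}\le\delta. \tag{5}
$$
In this section we count updates. Section III explains how the agents perform them.

### A. Preliminary Results

We first bound the change in $d$ and $H$ when the densities are tilted.

**Lemma 1.** For $s\in[s_0,s_1]$, let $(g_1,\dots,g_n)$ have a log-concave density on $X^n$ proportional to $\exp(V_0+sV)$, where $V_0$ and $V$ are continuous. Let $d(s)$ and $H(s)$ be the mean and covariance of $G$, and let $\lambda(s)=\|d(s)\|_{H(s)^{-1}}$. Put $a=\int_{s_0}^{s_1}\mathrm{sd}_s(V)\,ds$. Then, for all $s\in[s_0,s_1]$,
$$
e^{-\kappa a}H(s_0)\preceq H(s)\preceq e^{\kappa a}H(s_0),
\qquad \lambda(s_1)\le e^{\kappa a}\big(\lambda(s_0)+a\big).
$$

*Proof.* For bounded $Y$ we have $\frac{d}{ds}\mathbf E_sY=\mathrm{Cov}_s(Y,V)$. Fix $h\neq0$, and let $Z=h'(G-d(s))$ and $\sigma(s)^2=\mathbf E_sZ^2$. The variable $Z$ is log-concave, so (2) gives
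$$
\Big|\frac{d}{ds}\sigma^2\Big|=|\mathrm{Cov}_s(Z^2,V)|\le\kappa\sigma^2\,\mathrm{sd}_s(V). \tag{6}
$$
Integrating proves the first claim. Also $|\frac{d}{ds}h'd(s)|\le\sigma(s)\,\mathrm{sd}_s(V)$, and hence
$$
|h'd(s_1)|\le\sigma(s_0)\big(\lambda(s_0)+ae^{\kappa a/2}\big)\le\sigma(s_1)\,e^{\kappa a}\big(\lambda(s_0)+a\big).
$$
The second claim follows, since $\lambda(s_1)$ is the maximum over $h$ of $|h'd(s_1)|/\sigma(s_1)$. ∎

Let $\rho=2^{-12}$. Let $t_0$ and $\gamma$ be the largest powers of two such that
$$
t_0\le\frac{\rho}{2m\sqrt n},\qquad\gamma\le\frac{\rho}{2\sqrt{nm}} .
$$

**Lemma 2.** Let Assumption 3 hold.

(a) We have $\lambda(0,t_0)\le\rho$.

(b) If $\lambda(x,t)\le\rho$ and $0<t\le\tilde t\le(1+\gamma)t$, then $\lambda(x,\tilde t)\le2\rho$.

(c) If $\lambda(x,t)\le2\rho$ and $\delta\le\rho/4$, then the update (5) gives $\lambda(x^+,t)\le\lambda(x,t)/4+2\delta$.

*Proof.* For (a) and (b), apply Lemma 1 with $V_0=0$ and $V=\sum_i\ell_i(g_i;x)$.

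In (a), we have $\mathrm{sd}_s(V)\le m\sqrt n$ because $0\le\varphi_i\le2m$, so $a\le\rho/2$. At $s=0$ the $g_i$ are uniform, so $\lambda(0,0)=0$. In (b), inequality (3) gives $\mathrm{sd}_s(V)\le\sqrt{nm}/s$, so $a\le\gamma\sqrt{nm}\le\rho/2$. Both claims now follow from $e^{\kappa\rho/2}<4/3$.

For (c), move along $x+sv/t$ for $0\le s\le1$, which corresponds to $V=v'G$. Write $\lambda=\lambda(x,t)$ and $\sigma(s)=\mathrm{sd}_s(V)$. By (5),
$$
\sigma(0)=\|v\|_H\le\lambda+\delta\le3\rho .
$$
If $v\ne0$, then (6) with $h=v$ shows that $1/\sigma$ is $(\kappa/2)$-Lipschitz, so $\sigma(s)\le2\sigma(0)$. Thus $a\le6\rho$ and $e^{\kappa a}\le1.1$. Since
$$
d(1)=d+Hv+\int_0^1(H(s)-H)v\,ds,
$$
Lemma 1 yields $\lambda(x^+,t)\le\sqrt{1.1}\,\big(\delta+0.1(\lambda+\delta)\big)\le\lambda/4+2\delta$. ∎

The next lemma relates $\lambda$ to the objective value. It will also show that $O(b)$ bits per coordinate are enough.

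**Lemma 3.** Let Assumption 3 hold, let $t>0$, and suppose that $\lambda=\lambda(x,t)\le1/2$. Then:

(a) $\|x\|_1\le4m+2m/t$;

(b) $f(x)-f^*\le nm/t+\lambda\sqrt n\,(\|x\|_1+m)$;

(c) $H\succeq I/(90m\Lambda^2)$, where $\Lambda=1+t(1+\|x\|_\infty)$.

*Proof.* By (3), the derivative of $\mathbf E\,\ell_i(g_i;x)$ with respect to $t$ is $\mathrm{Var}(\ell_i)\le m/t^2$. This expectation tends to $\max_g\ell_i(g;x)$ as $t\to\infty$. Therefore
$$
\mathbf E\,\ell_i(g_i;x)\ge\max_{g\in X}\ell_i(g;x)-m/t. \tag{7}
$$
Moreover, for every $u$ we have $|d'u|\le\lambda\|u\|_H\le\lambda\sqrt n\,\|u\|_1$.

The maximum in (7) is at least $\|x\|_1-2m$, and $\sum_i\mathbf E\,\ell_i(g_i;x)\le d'x$. Thus $n(\|x\|_1-2m-m/t)\le n\|x\|_1/2$, which is (a).

By (4) and (7),
$$
f(x)-\frac{nm}{t}\le\sum_i\mathbf E\,\ell_i(g_i;x^*)+d'(x-x^*)\le f^*+\lambda\sqrt n\,\|x-x^*\|_1,
$$
which gives (b).

For (c), let $h$ be a unit vector and choose $j$ with $h_j^2\ge1/m$. Condition on all coordinates of $g_1$ except the $j$th. The logarithm of the conditional density on $[-1,1]$ is $\Lambda$-Lipschitz, so this density is at most $e\Lambda$. Its variance is therefore at least $1/(12e^2\Lambda^2)$. Hence $h'Hh\ge h'H_1h\ge1/(90m\Lambda^2)$. ∎

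### B. Convergence Time

Let $\bar t$ be the smallest power of two with $\bar t\ge2m/\epsilon$, and let $\delta=\rho\epsilon/(4m)$. The method starts at $x=0$. It performs one update for each number
$$
t=2^j(1+l\gamma)\in[t_0,\bar t\,],\qquad j,l\text{ integers},\quad 0\le l<1/\gamma,
$$
in increasing order. It then performs $\lceil\log_2(m/\epsilon)\rceil$ further updates with $t=\bar t$.

**Theorem 1.** Let Assumption 3 hold. The method performs $\nu=O(\sqrt{nm}\,b)$ updates and ends at an $\epsilon$-optimal point. At every update, $t$, $1/t$, $\|x\|_1$ and $\|H^{-1}\|$ are at most $\mathrm{poly}(N)$.

*Proof.* Each doubling of $t$ takes $1/\gamma$ updates, and there are $O(b)$ doublings. By Lemma 2 and induction, $\lambda\le2\rho$ before every update and $\lambda\le\rho$ after it. The polynomial bounds follow from Lemma 3(a) and (c).

By Lemma 2(c), the final updates reduce $\lambda$ to at most $\rho\epsilon/m+8\delta/3\le2\rho\epsilon/m$. At that point $\|x\|_1\le6m$, so Lemma 3(b) gives
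$$
f(x)-f^*\le n\epsilon/2+14\rho\epsilon\sqrt n\le n\epsilon. \qquad ∎
$$

## III. Quantization Effects

We now impose the storage and communication constraints. At time $k$, agent $i$ sends a vector $z_i(k)$ whose entries are multiples of $1/Q$, and obtains
$$
z_i(k+1)=\Big\lfloor\sum_{j=1}^na_{ij}(k)z_j(k)\Big\rfloor_Q , \tag{8}
$$
where $\lfloor\cdot\rfloor_Q$ rounds each entry down to a multiple of $1/Q$. This is the averaging operation of [1], and it is our only means of communication. The *convergence time* is the number of such steps.

Between steps, an agent may compute and may overwrite $z_i$. It accesses $f_i$ through a deterministic oracle, which returns the value and a subgradient at a given point to a requested precision of $O(b)$ bits. Its *storage* is all of its writable memory, including messages, counters and workspace.

The matrix $H$ does not fit in $O(mb)$ bits. Moreover, our bound on its condition number is polynomial in $1/\epsilon$, so the usual estimates for iterative solvers would lose the rate of Theorem 1. We use exact integer arithmetic instead.

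### A. Preliminary Results

Although (8) does not preserve sums, it can be used to compute them exactly. Let $w=\lceil\log_2(nB/\eta)\rceil$.

**Lemma 4.** Let Assumptions 1 and 2 hold, and let each agent hold a vector of $m$ integers with $O(b)$ bits each. All agents can obtain the exact sum of these vectors in $\tau=O(n^2Bw/\eta)$ steps, using $Q=2^{O(w)}$ and $O(m(b+w))$ bits of storage.

*Proof.* Add a common offset to make the entries nonnegative, and write them in base $2^w$. Each agent then has $O(m(1+b/w))$ digits. Run (8) for $\tau$ steps on all digits simultaneously, and consider one digit position.

By [1, Corollary 1], every entry of $A(\tau-1)\cdots A(0)$ is within $\beta^{\tau/B-2}$ of $1/n$, where $\beta=1-\eta/(4n^2)$. Stochastic matrices do not increase the maximum norm, so the rounding errors contribute at most $\tau/Q$. Hence
$$
\Big|nz_i(\tau)-\sum_jz_j(0)\Big|\le n^22^w\beta^{\tau/B-2}+\frac{n\tau}{Q}.
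$$
Take $\tau=B\big(2+\lceil(4n^2/\eta)\ln(8n^22^w)\rceil\big)$ and $Q=8n\tau$. The right side is then at most $1/4$, so rounding $nz_i(\tau)$ gives the exact sum of the digits. Each digit position occupies $O(w)$ bits throughout. The agents finish by propagating carries and removing the offset. ∎

We next solve a linear equation using only $O(m)$ matrix–vector products and the storage of a constant number of vectors.

**Lemma 5.** Let $W\succeq I$ be a symmetric integer $m\times m$ matrix whose absolute row sums are at most $U$, and let $r\in\mathbb Z^m$. Let $p\ge\max\{2U,\|r\|,256m\}$ be a power of two. Suppose that $W$ is available only through its products with integer vectors having $O(\log p)$-bit entries. With $O(m\log p)$ bits of storage, one can find $z\in\mathbb Z^m$ such that
$$
\|Wz-r\|_\infty\le2U \tag{9}
$$
in either of two ways:

(a) deterministically, with $O(m^2)$ products;

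(b) by repeated random attempts, each of which uses $O(m)$ products, succeeds with probability at least $1/2$, and detects whether it has succeeded.

*Proof.* Following [20], let $M=I+pW$, and put $\xi=pM^{-1}r$. Then $\|\xi\|\le\|r\|\le p$ and $W\xi=r-\xi/p$. Consequently (9) holds whenever $\|z-\xi\|_\infty\le1$.

The integer $\det M$ is odd and at most $(1+pU)^m\le p^{2m}$. Let $D^*$ be the least positive integer for which $D^*\xi$ is an integer vector. It divides $\det M$.

*Step 1: a stream of digits.* Starting from $s_0=pr$, define
$$
u_l=s_l\bmod p\in\{0,\dots,p-1\}^m,\qquad s_{l+1}=(s_l-u_l)/p-Wu_l .
$$
By induction, $\|s_l\|_\infty\le p^2$. Thus the vectors $u_l$ can be generated in order, with one product each, and discarded after use.

Let $y_T=\sum_{l<T}p^lu_l$. This vector is never stored. Since $s_l=Mu_l+ps_{l+1}$, we have $\xi-y_T=p^TM^{-1}s_T$. Because $\det M$ is odd, it follows that
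$$
h'\xi\equiv h'y_T\pmod{p^T}\qquad\text{whenever }h\in\mathbb Z^m\text{ and }h'\xi\in\mathbb Z. \tag{10}
$$

*Step 2: the common denominator.* Take $h\in\{0,\dots,p-1\}^m$ and write $h'\xi=c/q$ in lowest terms, with $q>0$. Then $q$ divides $D^*$, and both $|c|$ and $q$ are at most $p^{2m+3}$. Run Step 1 with $T=4m+7$, accumulating the single integer $h'y_T\bmod p^T$. Applying (10) to $qh$ gives
$$
c\equiv q\,h'y_T\pmod{p^T}.
$$
Since $p^T>2(p^{2m+3})^2$, this congruence determines $c/q$, and the extended Euclidean algorithm recovers it [23, Section 5.10]. That algorithm stores a constant number of $O(m\log p)$-bit integers.

For (a), let $D$ be the least common multiple of the denominators obtained from the $m$ coordinate vectors. Then $D=D^*$.

For (b), let $D$ be the least common multiple of the denominators obtained from two independent uniform vectors $h$. Then $D$ divides $D^*$. If a prime $\pi$ divides $D^*/D$, it divides $h'(D^*\xi)$ for both vectors. By minimality of $D^*$, some entry of $D^*\xi$ is not divisible by $\pi$, so this event has probability at most $(1/\pi+1/p)^2$. The number $D^*$ has at most $2m\log_2p$ prime factors, all of them odd. Therefore
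$$
\mathbf P(D\ne D^*)\le2\sum_{j\ge3,\ j\text{ odd}}\frac1{j^2}+\frac{4m\log_2p}{p^2}<0.468+0.001<\frac12 .
$$

*Step 3: the leading digits.* Now let $T$ be the least integer with $p^T\ge4pD$. Then $T\le2m+2$ and $p^T/D<4p^2$. Let $\omega_l$ be the fractional part of $Dp^{l-T}$, truncated to a multiple of $p^{-5}$. It is computed from $D$ when needed. Run Step 1 again, accumulating
$$
\theta=\sum_{l<T}\omega_lu_l\bmod1,\qquad\theta\in[-\tfrac12,\tfrac12)^m .
$$
Each entry of $\theta$ has $O(\log p)$ bits.

Suppose that $D=D^*$. The entries of $D\xi/p^T$ lie in $[-\frac14,\frac14]$. By (10), they agree modulo 1 with those of $Dy_T/p^T=\sum_{l<T}Dp^{l-T}u_l$. The truncations contribute at most $Tp^{-4}\le p^{-3}$ to each entry. Hence
$$
\|\theta-D\xi/p^T\|_\infty\le p^{-3},\qquad\text{and so}\qquad\|p^T\theta/D-\xi\|_\infty\le4/p .
$$
Let $z$ be obtained by rounding the entries of $p^T\theta/D$ to the nearest integers, one at a time. Then $\|z-\xi\|_\infty\le1$, as required.

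Whether or not $D=D^*$, we have $\|z\|_\infty\le2p^2+1$. One more product therefore tests (9). ∎

The last ingredient lets an agent regenerate $H_i$ one entry at a time.

**Lemma 6.** Let Assumption 3 hold. Suppose that $t$ and the entries of $x$ have $O(b)$ bits, and that $t$, $\|x\|_1$ and $1/\zeta$ are at most $\mathrm{poly}(N)$, where $0<\zeta<1$. With $O(mb)$ bits of storage, agent $i$ can compute any given entry of $d_i$ or $H_i$ to within $\zeta$:

(a) deterministically;

(b) with probability at least $1-\zeta$, using $\mathrm{poly}(N)$ oracle calls and bit operations.

*Proof.* Let $\zeta_0$ be a sufficiently small constant multiple of $\zeta$. Partition $X$ into cubes of dyadic side $\Delta\le\zeta_0$, on each of which $t\ell_i(\cdot\,;x)$ varies by at most $\zeta_0$. This is possible with $1/\Delta\le\mathrm{poly}(N)$.

Evaluating $\varphi_i$ at a center $g$ means minimizing the $O(\sqrt m)$-Lipschitz convex function $f_i(y)-g'y$ over $X$. The projected subgradient method, retaining its best value, does this to accuracy $1/\mathrm{poly}(N)$ in $\mathrm{poly}(N)$ iterations. With stepsize $\alpha\le1$, entrywise errors of size $\chi$ add $O(m\chi/\alpha)$ to its usual bound, so $O(b)$-bit numbers suffice. We thus have a deterministic procedure that returns a number $\psi(g)$ within $\zeta_0$ of $t\ell_i(g;x)$.

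Let $P$ be the distribution on the centers proportional to $e^{\psi}$. It gives each cube its true probability up to a factor $e^{\pm4\zeta_0}$. Its first and second moments are therefore within $O(\zeta_0)$ of those of $g_i$, and it suffices to estimate them.

For (a), enumerate the $2^{O(mb)}$ centers twice. The first pass finds $\max\psi$. The second accumulates the weights $e^{\psi-\max\psi}$ and the at most three moments needed, in fixed-point arithmetic with $O(mb)$ bits.

For (b), we follow [24] and run the lazy Metropolis chain for $P$ on the grid of centers. Let $Y$ be a union of cubes. Since $X$ has diameter $2\sqrt m$, the isoperimetric inequality of [25] states that the integral of the density of $g_i$ over the boundary of $Y$ inside $X$ is at least
$$
\min\{\mathbf P(g_i\in Y),\,\mathbf P(g_i\notin Y)\}/\sqrt m .
$$
A boundary face next to the center $g$ contributes $O(P(g)/\Delta)$ to this integral, and carries a stationary flow of $\Omega(P(g)/m)$. The conductance of the chain is thus $\Omega(\Delta/m^{3/2})$.

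A lazy reversible chain with conductance $c$ comes within total variation distance $\zeta_0$ of $P$ in $O\big(c^{-2}\ln(1/(\zeta_0\min P))\big)$ moves [26]. Here $\min P\ge e^{-\mathrm{poly}(N)}$, so $\mathrm{poly}(N)$ moves suffice. Rounding the transition probabilities to $O(b)$ bits changes the law of a run by at most $\zeta_0$. By Hoeffding's inequality, averaging over $\mathrm{poly}(N)$ independent runs gives the required moments. Besides the workspace for $\psi$, only the current center and a few counters and sums are stored. ∎

### B. Convergence Time and Storage

We can now prove our main result.

**Theorem 2.** Let Assumptions 1–3 hold. There is a method, communicating only through (8), in which each agent uses
$$
O\Big(m\log\frac{nmB}{\eta\epsilon}\Big)
$$
bits of storage and all agents terminate with the same $\epsilon$-optimal point. The method is randomized but never errs, and its expected convergence time is
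$$
O\Big(\frac{n^2B}{\eta}\log\frac{nB}{\eta}\cdot\sqrt n\,m^{3/2}\log\frac{nm}{\epsilon}\Big). \tag{11}
$$
A deterministic version has the same storage and satisfies (11) with $m^{5/2}$ in place of $m^{3/2}$.

*Proof.* We implement the method of Theorem 1. As long as all updates satisfy (5), that theorem gives $H\succeq\mu I$ for a fixed $\mu$ with $1/\mu\le\mathrm{poly}(N)$. Let $K\ge4nm/\mu$ be a power of two, to be chosen below. The entries of $x$ will be multiples of $1/K$.

At a given update, let $W_i$ be a symmetric integer matrix and $r_i$ an integer vector whose entries are within 2 of those of $KH_i$ and $-K^3d_i$, respectively. We define them by rounding the outputs of Lemma 6(a), using the upper triangle for $W_i$. An entry therefore has the same value each time it is recomputed.

Put $W=\sum_iW_i$ and $r=\sum_ir_i$. Then
$$
\|W-KH\|\le2nm,\qquad\|r+K^3d\|\le2n\sqrt m,\qquad\|r\|\le2n\sqrt m\,K^3 .
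$$
In particular $W\succeq(K\mu/2)I\succeq I$, and the absolute row sums of $W$ are at most $U=2nmK$.

The agents obtain $r$ by Lemma 4. They then run identical copies of the procedure of Lemma 5, with the smallest admissible $p$. When it requests a product $Wu$, agent $i$ forms $W_iu$ by regenerating the entries of $W_i$ one at a time, and Lemma 4 supplies the sum. When it requests a random vector $h$, each agent draws a uniform vector, and they use the sum modulo $p$. All sums are exact, so all agents obtain the same $z$ satisfying (9).

Let $v_0=z/K^2$. From (9) and $W\succeq(K\mu/2)I$, we get $\|v_0\|\le12nm^{3/2}/\mu$. The identity
$$
K^3(d+Hv_0)=(K^3d+r)+(Wz-r)+(KH-W)z
$$
then gives
$$
\|d+Hv_0\|\le\frac{2n\sqrt m+4nm^{3/2}+2nm\|v_0\|}{K}.
$$
Each agent obtains $x^+$ by rounding $x+v_0/t$ to multiples of $1/K$. The vector $v=t(x^+-x)$ satisfies $\|v-v_0\|\le\bar t\sqrt m/K$, and $\|H\|\le nm$. Hence
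$$
\|d+Hv\|_{H^{-1}}\le\mathrm{poly}(N)/K,
$$
where the polynomial does not depend on $K$. A sufficiently large $K\le\mathrm{poly}(N)$ ensures (5). By induction, Theorem 1 applies to the entire run, and the final point is $\epsilon$-optimal.

With this choice, $\log p=O(b)$. Lemmas 4–6 show that the storage is $O(m(b+w))$ bits. Each update uses $O(m)$ sums in expectation, or $O(m^2)$ sums deterministically. There are $O(\sqrt{nm}\,b)$ updates, and each sum takes $\tau$ steps. This gives the two time bounds. ∎

The first factor in (11) is the time for one exact sum, and the second is the number of sums. For two agents, this number is within a factor of about $\sqrt m$ of the number of vectors exchanged by the cutting-plane scheme of [8], which has no storage limit. Such a scheme cannot simply be spread over the agents' memories when $n\ll m$, because the entire network then holds far fewer than $m^2$ numbers.

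The enumeration in Lemma 6(a) takes time exponential in $m$. Sampling is faster, but Lemma 5 needs exactly the same matrix in every product. We reconcile the two by rounding with a random offset, a device of Saks and Zhou [27].

**Theorem 3.** Let Assumptions 1–3 hold. There is a randomized method with the storage of Theorem 2, convergence time at most (11), and $\mathrm{poly}(nm/\epsilon)$ oracle calls and bit operations per agent outside the summations of Lemma 4. With probability at least $1-\epsilon$, all agents terminate with the same $\epsilon$-optimal point.

*Proof.* Let $J$ be a power of two. At the start of each update, each agent draws and stores an offset $\sigma$ uniform on $\{0,1/J,\dots,(J-1)/J\}$.

Consider first an *ideal* run, in which an exact entry $\alpha$ of $KH_i$ or $-K^3d_i$ is represented by $\lfloor\alpha+\sigma\rfloor$. The proof of Theorem 2 applies to this run. Stop it if it needs more than $4\nu$ attempts of Lemma 5(b) in total. Each attempt succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, the run is stopped with probability at most $e^{-\nu/2}$. This is at most $\epsilon/2$, since $\nu\ge\gamma^{-1}\log_2(2/\epsilon)$. The total number of entry evaluations is at most $\mathrm{poly}(N)$, independently of $J$.

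The *actual* run uses $\lfloor\hat\alpha+\sigma\rfloor$, where $\hat\alpha$ is a fresh estimate from Lemma 6(b) with $\zeta=1/(JK^3)$. It has the same stopping rule, and an agent also stops if it would exceed its storage or time bound. Couple the two runs by using the same offsets and the same random vectors $h$.

The runs can first differ at an evaluation only if $|\hat\alpha-\alpha|>1/J$, or if $\alpha+\sigma$ is within $1/J$ of an integer. The first event has probability at most $1/J$. The second has probability at most $3/J$, because $\alpha$ is determined before $\sigma$ is drawn. For a sufficiently large $J\le\mathrm{poly}(N)$, a union bound shows that the runs coincide with probability at least $1-\epsilon/2$. Lemma 6(b) bounds the local work. ∎

We finally consider whether less storage could suffice. An agent with $f_i=0$ needs $m\log_2(1/\epsilon)-O(m)$ bits merely to hold the answer, as one sees by giving the other agents the function $\|x-z\|$ with $z\in X$. The next result shows that the same order is needed even when the answer is a single number. It counts convex functions in the manner of Bronshtein [28]. Here we do not normalize $f_i(0)$.

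**Theorem 4.** Let $n=2$ and $a_{ij}(k)=1/2$. Consider a method, deterministic or randomized without error, with $S$ bits of storage per agent. Suppose that, for all functions satisfying Assumption 3, it terminates with agent 1 holding a number within $2\epsilon$ of $f^*$. Then
$$
S\ge\frac m6\log_2\frac1{3\epsilon\sqrt m}.
$$

*Proof.* Let $\mathcal Z\subset X$ be a grid of spacing $3(\epsilon\sqrt m)^{1/2}$ with $|\mathcal Z|\ge(3\epsilon\sqrt m)^{-m/2}$. For nonempty $Y\subseteq\mathcal Z$, define the 1-Lipschitz convex function
$$
f_Y(x)=\max_{y\in Y}\frac{y'x-\|y\|^2/2}{\sqrt m}=\frac{\|x\|^2-\mathrm{dist}^2(x,Y)}{2\sqrt m}.
$$
If $f_1=f_Y$ and $f_2(x)=\|x-z\|$ with $z\in\mathcal Z$, then $z$ is optimal and $f^*=f_Y(z)$. If $z$ belongs to exactly one of two sets $Y$ and $\tilde Y$, the corresponding optimal values differ by at least $4.5\epsilon$.

Memories start blank, and messages and outputs are part of them. The behavior of agent 1 is therefore described by its set of possible triples (own state, state of agent 2, next own state). If $Y\neq\tilde Y$ gave the same set of triples, they would admit the same terminating runs for every $z$. This contradicts the preceding paragraph. Comparing the numbers of nonempty sets gives $2^{3S}\ge|\mathcal Z|$. ∎

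Thus the storage in Theorem 2 is optimal up to a constant factor whenever $\epsilon\le\eta/(nmB)$.

## IV. Conclusions

We showed that agents with room for only a constant number of quantized vectors can minimize any sum of convex Lipschitz functions at a linear rate over a time-varying directed network. For this problem, minimal storage does not force a convergence time polynomial in $1/\epsilon$.

Our results concern communication and storage, and we do not claim that the method is practical. Its local work is polynomial in $1/\epsilon$, with an exponent that we have not optimized. We also have no matching lower bound on the convergence time. It remains open whether the factor $\sqrt n\,m^{3/2}$ in (11) can be reduced to $m$ with the same storage.
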